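# The price of a small Huber parameter: sharp bounds on the cost of computing quantile regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the quantile loss by a Huber approximation with parameter $\gamma$ speeds up computation, but the gain fades as $\gamma$ decreases. This paper determines how much of that cost is unavoidable. The predictors are Gaussian, their number is proportional to the sample size, and cost is measured by products of the design matrix, or its transpose, with a vector. Computing the quantile regression estimator to accuracy $\varepsilon$ takes order $1/\varepsilon$ products, while $O\{\log(1/\varepsilon)\}$ suffice for least squares. For the Huber approximation the cost is of order $1/(\gamma+\varepsilon)$, up to a logarithm when $\varepsilon<\gamma$. Minimizing the quantile objective to accuracy $\delta$ takes order $\delta^{-1/3}$ products, up to a logarithm. The lower bounds hold with high probability for every adaptive randomized algorithm, at accuracies that may decrease polynomially in the sample size.

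**Keywords:** quantile regression; Huber regression; oracle complexity; average-case analysis

## 1 Introduction

We study how much computation a quantile regression estimator requires on typical data. The estimator of Koenker and Bassett (1978) solves a linear program. Portnoy and Koenker (1997) showed that it can compete with least squares in speed when there are few predictors. With many predictors, matrix factorizations become expensive, and it is common to smooth the loss and use gradients (Yi and Huang, 2017; He et al, 2023). Sherwood and Li (2022) use a Huber approximation with parameter $\gamma$. They describe the choice of $\gamma$ as a compromise between bias and speed, and make it with an ad hoc rule. This leaves open whether the compromise belongs to the problem or only to the algorithms in use.

We show that it belongs to the problem, for all algorithms that access the design matrix through matrix-vector products. This class includes gradient, accelerated, quasi-Newton and primal-dual methods, with any smoothing and any schedule for $\gamma$. The results are summarized below, with constants omitted.

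| Target | Products necessary | Products sufficient |
|---|---|---|
| Least squares estimator, within $\varepsilon$ (classical) | | $\log(1/\varepsilon)$ |
| Quantile regression estimator, within $\varepsilon$ | $1/\varepsilon$ | $1/\varepsilon$ |
| Huber estimator, within $\varepsilon$ | $1/(\gamma+\varepsilon)$ | $\{1+\log_+(\gamma/\varepsilon)\}/(\gamma+\varepsilon)$ |
| Minimum of the quantile objective, within $\delta$ | $\delta^{-1/3}$ | $\delta^{-1/3}\log(1/\delta)$ |

Worst-case rates are well understood. Nesterov (2005) reaches objective accuracy $\delta$ in $O(1/\delta)$ steps by a smoothing that here amounts to the Huber approximation. Ouyang and Xu (2021) prove a matching lower bound for bilinear saddle point problems, using specially constructed instances. For a planted model of random linear programs, Xiong (2025) bounds the iterations of a restarted primal-dual method by a polynomial in the dimension. Our bounds concern the ordinary regression model, are free of the dimension, and match from above and below.

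Lower bounds for adaptive matrix-vector algorithms are known for eigenvector problems and linear systems (Simchowitz et al, 2018; Braverman et al, 2020; Dereziński et al, 2026; Shamir, 2026; Chen et al, 2026). They do not apply directly here. The design is well conditioned, and the ill-conditioned system inside the problem is selected by the unknown solution. Celentano et al (2020) bound the error of first-order methods after a fixed number of steps, but their target is the true coefficient vector. We know of no earlier matching bounds for computing a quantile regression or least absolute deviations estimator on random data.

Section 2 gives the model and the bounds. Section 3 describes an algorithm that attains them and discusses the choice of $\gamma$.

### 1.1 Notation

The Euclidean and spectral norms are written $\|\cdot\|$. For an index set $S$, $v_S$ is a subvector and $X_S$ is the submatrix with rows in $S$. The projection onto the orthogonal complement of $v$ is $\Pi_v$. We write $(a)_+=\max(a,0)$ and $\log_+a=\log\max(a,1)$. Positive constants $c$ and $C$ depend only on $\tau$, $\alpha$ and $M$ below, and may differ between appearances. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

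## 2 Method

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$ and let $y\in\mathbb R^n$. Fix $\tau\in(0,1)$ and put $\nu=2\tau-1$. The Huber function $h_\gamma(t)$ equals $t^2/(2\gamma)$ for $|t|<\gamma$ and $|t|-\gamma/2$ otherwise. Following Sherwood and Li (2022), define

$$h_\gamma^\tau(t)=h_\gamma(t)+\nu t,\qquad H_\gamma^\tau(\beta)=\frac1{2n}\sum_{i=1}^n h_\gamma^\tau(y_i-x_i^\top\beta),\qquad \hat\beta_\gamma=\operatorname*{argmin}_\beta H_\gamma^\tau(\beta).$$

The case $\gamma=0$ is standard quantile regression.

An *algorithm with $T$ products* observes $y$, makes at most $T$ queries of the form $v\mapsto Xv$ or $w\mapsto X^\top w$, and returns $b\in\mathbb R^p$. Its queries and output may be arbitrary measurable functions of $y$, earlier answers and independent randomness. It may know all parameters of the model.

**Condition 1** For a constant $\alpha>0$, $\alpha n\le p\le(1-\alpha)n$. The $x_i$ are independent $N(0,I_p)$ vectors.

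**Condition 2** The response is $y=X\beta^*+\mu+\xi$, where $\xi\sim N(0,I_n)$ is independent of $X$. The fixed vectors $\beta^*$ and $\mu$ satisfy $\|\beta^*\|\le M$ and $\|\mu\|\le M\sqrt n$.

Taking $\mu_i=-\Phi^{-1}(\tau)$ gives a correctly specified quantile model. Conditioning on a random $\mu$ allows skewed errors and heavy-tailed errors with finite variance. Under these conditions $\hat\beta_\gamma$ is almost surely unique. For small $\gamma$, $\|\hat\beta_\gamma-\beta^*\|\asymp1$ with high probability, so $\varepsilon$ measures numerical error relative to statistical error. The condition number of $X$ is bounded with high probability, and gradient descent solves least squares with $O\{\log(1/\varepsilon)\}$ products.

In all statements, $\varepsilon_0>0$ is a sufficiently small constant.

### 2.1 Computing the estimator

**Theorem 1** *Assume Conditions 1–2, $0\le\gamma\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$. Every algorithm with at most $c/(\gamma+\varepsilon)$ products satisfies*

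$$\|b-\hat\beta_\gamma\|>\varepsilon$$

*with probability at least $1-Cn\exp\{-cn(\gamma+\varepsilon)^3\}$.*

All proofs are in the supplemental material. The probability tends to one when $\gamma+\varepsilon$ exceeds a large multiple of $(\log n/n)^{1/3}$. By a change of variables, Theorem 1 also holds for $x_i\sim N(0,\Sigma)$ with any positive definite $\Sigma$, in the norm $\|\Sigma^{1/2}\cdot\|$.

**Theorem 2** *Under the assumptions of Theorem 1, the algorithm of Section 3 uses at most*

$$C\,\frac{1+\log_+(\gamma/\varepsilon)}{\gamma+\varepsilon}$$

*products, and satisfies $\|b-\hat\beta_\gamma\|\le\varepsilon$ with probability at least $1-Cn\exp\{-cn(\gamma+\varepsilon)^2\}$.*

Both theorems come from the same feature of the solution. About $p+O(n\gamma)$ residuals lie in $[-\gamma,\gamma]$, and the corresponding rows form a nearly square matrix. Also, order $n\varepsilon$ observations are within $\varepsilon$ of entering or leaving this set. At distance $\varepsilon$ from the solution these observations act as extra constraints, which yields the upper bound.

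For the lower bound, we condition on the solution of a reference problem whose responses differ by about $\varepsilon^{3/2}$. The two solutions differ along directions that the nearly square matrix almost annihilates. Fewer than $c/\varepsilon$ products cannot find those directions.

Theorem 1 also applies at the low end of a group lasso path. For groups of sizes $d_g$, let $\hat\beta_{\gamma,\lambda}$ minimize $H_\gamma^\tau(\beta)+\lambda\sum_g\sqrt{d_g}\|\beta_g\|$.

**Corollary 1** *Assume Conditions 1–2, $\varepsilon>0$ and $\eta=\gamma+\varepsilon+(\lambda\sqrt p)^{1/2}\le\varepsilon_0$. Every algorithm with at most $c/\eta$ products satisfies $\|b-\hat\beta_{\gamma,\lambda}\|>\varepsilon$ with probability at least $1-Cn\exp(-cn\eta^3)$.*

### 2.2 Minimizing the objective

Accuracy in the objective has a different exponent.

**Theorem 3** *Assume Conditions 1–2 and $0<\delta\le\varepsilon_0$. Each of the following holds with probability at least $1-Cn\exp(-cn\delta)$.*

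*(a) Any given algorithm with at most $c\delta^{-1/3}$ products has $H_0^\tau(b)-H_0^\tau(\hat\beta_0)>\delta$.*

*(b) An explicit algorithm with $C\delta^{-1/3}\log(1/\delta)$ products has $H_0^\tau(b)-H_0^\tau(\hat\beta_0)\le\delta$.*

Up to a logarithm, the cost on typical data is the cube root of the worst-case guarantee for smoothing.

## 3 Algorithm

We use the primal-dual map of Chambolle and Pock (2011), with Halpern averaging and restarts. Applegate et al (2023) analyzed restarts under an error bound, and Lu and Yang (2024) proposed this combination for linear programming. What is new here is the error bound in Lemma 1 and the resulting optimality.

Define $\Psi(\beta,u)=(\beta^+,u^+)$ by

$$\beta^+=\beta+\frac{X^\top u}{8n},\qquad u^+=(h_{1+\gamma}^\tau)'\{y-X(2\beta^+-\beta)+u-\nu\mathbf 1\},$$

with the derivative applied entrywise. This resembles a gradient step for the Huber loss with the large threshold $1+\gamma$. The shift $u-\nu\mathbf 1$ removes the additional bias. Let $\kappa_0$ be a small constant and $A$ a large one.

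1. Start from $\zeta_0=(0,\nu\mathbf 1)$.
2. For $j=0,1,\ldots$, put $\kappa_j=2^{-j}\kappa_0$ and $K_j=\lceil A/(\kappa_j+\gamma)\rceil$.

   (a) For $k=0,\ldots,K_j-1$, set $\zeta_{k+1}=\{\zeta_0+(k+1)\Psi(\zeta_k)\}/(k+2)$.

   (b) Reset $\zeta_0=\Psi(\zeta_{K_j})$. If $A\kappa_j\le\varepsilon$, return its first component.

Call $(r,u)$ *matched* if $u_i\in\partial h_\gamma^\tau(r_i)$ for all $i$. The solution is characterized by a vector $\hat u$ that is matched with $y-X\hat\beta_\gamma$ and satisfies $X^\top\hat u=0$. For any $\beta$ and matched $(r,u)$, define

$$\operatorname{res}=\frac{\|y-X\beta-r\|}{\sqrt n}+\frac{\|X^\top u\|}{n},\qquad \operatorname{dist}=\|\beta-\hat\beta_\gamma\|+\frac{\|u-\hat u\|}{\sqrt n}.$$

**Lemma 1** *Under the assumptions of Theorem 1, the following holds with probability at least $1-Cn\exp\{-cn(\gamma+\varepsilon)^2\}$. For all $\kappa\in[\varepsilon,\kappa_0]$, all $\beta$ and all matched $(r,u)$,*

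$$\operatorname{res}\le c\kappa(\kappa+\gamma)\quad\Longrightarrow\quad\operatorname{dist}\le C\kappa .$$

### 3.1 Choice of tuning parameter $\gamma$

Suppose the goal is the quantile regression estimator to accuracy $\varepsilon$. Then no fixed or adaptive choice of $\gamma$ lowers the number of products below $c/\varepsilon$, and the algorithm above attains this order with $\gamma=0$.

Smoothing can change the order of the cost only if $\hat\beta_\gamma$ is accepted as the target. In that case order $1/\gamma$ products are needed to reach accuracy $\gamma$, and each further digit costs at most $C/\gamma$.

## 4 Conclusion

On a well-conditioned Gaussian design, the number of products needed for quantile regression is exponentially larger than for least squares, as a function of the accuracy. The Huber parameter interpolates between the two at a cost of order $1/\gamma$.

The results assume that $p$ is proportional to $n$ and that no intercept is fitted. The lower bounds do not cover matrix factorizations or coordinate descent, including the groupwise updates of Sherwood and Li (2022), because these use other forms of access to $X$. The cost of the group lasso estimator at larger $\lambda$ remains open.

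## 5 Supplemental

The proofs follow the references.

## References

Applegate D, Hinder O, Lu H, Lubin M (2023) Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math Program 201:133–184

Bauerschmidt R, Bodineau T (2019) A very simple proof of the LSI for high temperature spin systems. J Funct Anal 276:2582–2588

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2:183–202

Bolthausen E (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm Math Phys 325:333–366

Braverman M, Hazan E, Simchowitz M, Woodworth B (2020) The gradient complexity of linear regression. In: Proc COLT

Celentano M, Montanari A, Wu Y (2020) The estimation error of general first order methods. In: Proc COLT

Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vision 40:120–145

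Chandrasekaran V, Recht B, Parrilo PA, Willsky AS (2012) The convex geometry of linear inverse problems. Found Comput Math 12:805–849

Chen C, Epperly ENW, Mahoney MW, Meyer RA, Urschel J (2026) A new angle on matrix-vector complexity. arXiv:2611.31955

Dereziński M, Epperly EN, Meyer RA (2026) The matrix-vector complexity of $Ax=b$. arXiv:2602.04842

Gordon Y (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math 1317:84–106

He B, Yuan X (2012) Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J Imaging Sci 5:119–149

He X, Pan X, Tan KM, Zhou WX (2023) Smoothed quantile regression with large-scale inference. J Econometrics 232:367–388

Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50

Lieder F (2021) On the convergence rate of the Halpern-iteration. Optim Lett 15:405–418

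Lu H, Yang J (2024) Restarted Halpern PDHG for linear programming. arXiv:2407.16144

Nesterov Y (2005) Smooth minimization of non-smooth functions. Math Program 103:127–152

Ouyang Y, Xu Y (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math Program 185:1–35

Portnoy S, Koenker R (1997) The Gaussian hare and the Laplacian tortoise. Statist Sci 12:279–300

Robinson SM (1976) Regularity and stability for convex multivalued functions. Math Oper Res 1:130–143

Shamir O (2026) A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874

Sherwood B, Li S (2022) Quantile regression feature selection and estimation with grouped variables using Huber approximation. Stat Comput 32:75

Simchowitz M, El Alaoui A, Recht B (2018) Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proc STOC

Voiculescu D (1991) Limit laws for random matrices and free products. Invent Math 104:201–220

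Xiong Z (2025) High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728

Yi C, Huang J (2017) Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression. J Comput Graph Statist 26:547–557

# Supplemental Material

## Proofs

By equivariance we take $\beta^*=0$. Its value matters only for the starting distance in Theorem 2. Throughout, $\gamma\le\kappa_0$ and $0<\kappa\le\kappa_0$, with $\kappa_0$ sufficiently small. *With high probability* means with probability at least $1-Cne^{-cn\kappa^2}$. We may assume that $n\kappa^2$ exceeds any given constant, since otherwise this bound is void. Lemmas S1–S4 allow $\xi\sim N(0,\sigma_0^2I_n)$ with any $\sigma_0^2\in[1/2,1]$.

We use Gaussian concentration for Lipschitz functions, Chernoff bounds, and the standard singular value bounds for Gaussian matrices. In particular, outside an event of probability $Ce^{-cn}$,

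$$c\sqrt n\|\beta\|\le\|X\beta\|\le2\sqrt n\|\beta\|\ \text{ for all }\beta,\qquad\|\xi\|\le2\sqrt n. \tag{S1}$$

We also use the escape theorem of Gordon (1988). The width of a set $\mathcal K$ of unit vectors in $\mathbb R^n$ is $\mathrm w(\mathcal K)=E\sup_{v\in\mathcal K}g^\top v$, where $g\sim N(0,I_n)$. If $\mathrm w(\mathcal K)\le\sqrt{k-1}-t$ with $t>0$, then a uniformly random subspace of codimension $k$ misses $\mathcal K$ with probability at least $1-e^{-t^2/2}$.

### Results on the law of the solution

A pair $(r,u)$ is matched exactly when $|u_i-\nu|\le1$ for all $i$ and

$$r=\gamma(u-\nu\mathbf 1)+z,\qquad z_i(u_i-\nu)\ge0,\qquad z_i=0\ \text{ if }|u_i-\nu|<1. \tag{S2}$$

Write $\hat\beta=\hat\beta_\gamma$, $\hat\theta=X\hat\beta$ and $\hat r=y-\hat\theta$. Let $S=\{i:|\hat u_i-\nu|<1\}$ and $N=S^c$.

Almost surely $|S|\ge p$. Otherwise $X_N^\top\hat u_N$ would lie in the span of fewer than $p$ other rows. This is a null event for each of the finitely many choices of $(N,\hat u_N)$, because $\nu\pm1\ne0$. Since $\hat u$ is matched with the residuals of every minimizer, $\hat\beta$ is unique. If $\gamma=0$, at most $p$ residuals vanish, so $|S|=p$. In every case $\hat u$ is unique.

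Define signs and slacks by

$$s_i=\operatorname{sign}(\hat u_i-\nu),\qquad a_i=\begin{cases}1-|\hat u_i-\nu|,&i\in S,\\ \min(|\hat z_i|,1),&i\in N.\end{cases}$$

Given the data, draw $B\subseteq S$ of size $p$ with probability $\det(X_B)^2/\det(X_S^\top X_S)$. These probabilities sum to one by the Cauchy–Binet formula. Let $\mathcal C$ be generated by $(B,y,\hat\beta,\hat\theta,\hat u)$. Given $\mathcal C$, let $P_0$ be the law under which

$$X=\hat\theta\hat\beta^\top/\|\hat\beta\|^2+\Pi_{\hat u}G\Pi_{\hat\beta},$$

where $G$ has independent standard normal entries.

**Lemma S1** *On $\{N\ne\emptyset\}$, every event $E$ satisfies $P(E\mid\mathcal C)\le nP_0(E)^{1/2}$. The event may involve additional independent random variables.*

*Proof.* The calculation extends the finite-sample density of Koenker and Bassett (1978). Form $R\subseteq N$ by keeping each index independently with probability $1/2$, and put $I=R^c$. Fix $S$, $u_N$ and a nonempty $R$. Write $X_R=X_R^\perp+u_Rm^\top/\|u_R\|^2$, where $m=X_R^\top u_R$.

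With $X_I$ and $X_R^\perp$ fixed, the optimality conditions express $(y,m)$ in terms of $(\beta,u_S,r_N)$:

$$y=X\beta+r,\qquad r_S=\gamma(u_S-\nu\mathbf 1),\qquad m=-X_I^\top u_I.$$

The map $(\beta,u_S)\mapsto(y_S,m)$ is affine with absolute determinant $\gamma^{|S|-p}\det(X_S^\top X_S)$, where $0^0=1$. Given $(\beta,u_S)$, the map $r_N\mapsto y_N$ is a translation.

Multiply by the probabilities of $B$ and $R$, and substitute $dr_i=\gamma\,du_i$ on $S\setminus B$. For given $(B,R,u_R)$, the vector $(X_I,X_R^\perp,\beta,u_B,r_{B^c})$ then has density proportional to

$$2^{-|N|}\det(X_B)^2\exp\{-\|X\|_F^2/2-\|y-\mu\|^2/(2\sigma_0^2)\}. \tag{S3}$$

Here all other quantities are functions of that vector. In particular $u_i=(h_\gamma^\tau)'(r_i)$ for $i\notin B$, and $r_i$ ranges over $\mathbb R$ for $i\in I\setminus B$.

For fixed $(\beta,u,r)$, the pair $(X_I,X_R^\perp)$ parametrizes $\{X:X^\top u=0\}$ linearly, and $y$ depends on it only through $X\beta$. So the law of $X$ given $\mathcal C$ has density proportional to $\det(X_B)^2$ with respect to $P_0$. This law does not depend on $R$.

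Take a basis of $\mathbb R^p$ whose first vector is $\hat\beta/\|\hat\beta\|$. Under $P_0$, the matrix $X_B$ has one fixed nonzero column and $p-1$ independent centered Gaussian columns. Their covariance $I_p-\hat u_B\hat u_B^\top/\|\hat u\|^2$ is nonsingular. Hence $\det(X_B)^2$ is a constant times a product of independent $\chi^2_1,\ldots,\chi^2_{p-1}$ variables. The density therefore has second moment $\prod_{j<p}(j+2)/j\le n^2$, and the Cauchy–Schwarz inequality gives the result. □

**Lemma S2** *With probability at least $1-Ce^{-cn\kappa^2}$, the following $\mathcal C$-measurable statements hold.*

*(a) $\|\hat\beta\|\asymp1$, $\|\hat\theta\|\asymp\sqrt n$, $|N|\ge\alpha n/2$, and at least $\alpha n/2$ indices in $S$ have $|\hat\theta_i|\ge c$.*

*(b) $\#\{i:a_i\le t\}\le Cnt$ for all $t\ge\kappa^2$.*

*(c) Each of $S$ and $N$ contains at least $cn\kappa$ indices with $a_i\le2\kappa$ and $|\hat\theta_i|\le C$.*

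*(d) $|S|-p\le Cn(\gamma+\kappa^2)$. If $\gamma\ge\kappa$, then also $|S|-p\ge cn\gamma$.*

*Proof.* Comparing the objective at $\hat\beta$ and at zero gives $\|\hat\theta\|_1\lesssim n$. The unit vectors with $\|v\|_1\le c\sqrt n$ have width at most $\sqrt{\alpha n}/2$ for small $c$, as is seen by truncating the entries of $g$ at a large constant. By Gordon's theorem, $\operatorname{col}(X)$ misses them. Thus $\|\hat\theta\|\lesssim\sqrt n$.

For a small constant $t_0$, at most $\alpha n/2$ responses have $|y_i|\le t_0$. On $S$ we have $|y_i-\hat\theta_i|\le\gamma\le t_0/2$. With (S1), this proves (a) except for the bound on $|N|$.

If $|N|<\alpha n/2$, then $y_S$ is within $\gamma\sqrt n$ of $\operatorname{col}(X_S)$, which has codimension at least $\alpha n/2$. A volume bound and a union bound over $S$ give this event probability at most $2^n(C\gamma)^{\alpha n/2}\le e^{-n}$.

For (b)–(d), condition on $(B,R,r_R,\beta,X_I,X_R^\perp)$ in (S3), and drop the hats. Outside an event of probability $Ce^{-cn}$, these variables satisfy

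$$|R|\ge cn,\qquad|I\setminus B|\ge cn,\qquad\|X_I\|+\|\theta_I\|+\|r_R\|\lesssim\sqrt n.$$

The remaining variables are $u_i$ for $i\in B$ and $r_i$ for $i\in I\setminus B$. Their density is proportional to

$$\exp(-u_I^\top Ju_I/2+\ell\,\theta_I^\top u_I)\prod_{i\in I}2^{-1\{|r_i|>\gamma\}}\exp\{-(\theta_i+r_i-\mu_i)^2/(2\sigma_0^2)\},$$

where

$$J=\frac{X_IX_I^\top+\theta_I\theta_I^\top/\sigma_0^2}{\|u_R\|^2},\qquad \ell=\frac{u_R^\top(r_R-\mu_R)}{\sigma_0^2\|u_R\|^2}.$$

Both $\|J\|$ and $|\ell|$ are bounded.

We decouple the coordinates by a Hubbard–Stratonovich transformation, as in Bauerschmidt and Bodineau (2019). Take a constant $C_1>\|J\|$, put $J'=C_1\mathrm{Id}-J$, and draw $\chi\sim N(J'u_I,J')$. Then $\|\chi\|\lesssim\sqrt n$ outside an event of probability $e^{-n}$. Given $\chi$, the first factor above is replaced by

$$\prod_{i\in I}\exp\{-C_1u_i^2/2+(\chi_i+\ell\theta_i)u_i\},$$

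so the variables are independent. Put $F_i=1+|\chi_i|+|\theta_i|+|\mu_i|$, and note that $\sum_iF_i^2\lesssim n$.

For $i\in B$, the log density of $u_i$ is $CF_i$-Lipschitz on an interval of length two. Its density is therefore at most $CF_i$. For $i\in I\setminus B$, the density of $r_i$ is, within constant factors, a Gaussian density times a monotone function. Compare its value at a point with its integral over the half-line on which that function is larger. The Gaussian hazard bound then shows that the density is at most $CF_i$ on $[-2,2]$.

At least $cn$ indices in each of $B$ and $I\setminus B$ have $F_i\le C$. For these indices the densities are also bounded below, on $[\nu-1,\nu+1]$ and on $[-2,2]$ respectively.

Chernoff bounds now give (c). They give (d) because $|S|-p$ counts the $i\in I\setminus B$ with $|r_i|<\gamma$. With a union bound over dyadic $t$, they give (b) for indices in $I$. Given the data, $R$ and $N\setminus R$ have the same law, so (b) holds for indices in $R$ as well. □

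Summing (b) over dyadic scales gives, for $L\ge1$ and standard normal $g_i$,

$$\sum_iE(|g_i|-La_i/\kappa)_+^2\le\sum_i\exp\{-L^2a_i^2/(2\kappa^2)\}\lesssim n(\kappa/L+\kappa^2). \tag{S4}$$

### Results for proof of Lemma 1

**Lemma S3** *Let $\phi,\phi'$ be orthonormal vectors and $\alpha n\le q\le(1-\alpha)n$. Let $V=\operatorname{span}(\phi)\oplus V_0$, where $V_0$ is a uniformly random $(q-1)$-dimensional subspace of $\{\phi,\phi'\}^\perp$. Fix $e\in\mathbb R^n$, signs $s_i$, numbers $a_i$ satisfying Lemma S2(b), and disjoint index sets $Z,W$ such that*

1. *$|Z|+|W|/2\ge q+c_0n\kappa$, $|W|\le n\kappa$ and $\|\phi_W\|^2\lesssim\kappa$;*
2. *at least $c_0n$ indices in $Z$ have $a_i\ge\kappa$ and $|\phi_i|\ge c_0/\sqrt n$.*

*Define $\omega(z)=\sum_{Z}a_i|z_i|/\kappa+\sum_W(s_iz_i)_+$. With probability at least $1-Ce^{-cn\kappa^2}$, every $v\in V$ and every decomposition $v=e+f+z$ satisfy*

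$$\kappa\|v\|^2+\|v_Z\|^2\lesssim\Xi,\qquad\Xi=\|e\|^2+\frac{\|f\|^2}{\kappa}+\frac{\omega(z)^2}{n\kappa}.$$

*The constants may also depend on $c_0>0$.*

*Proof.* Define

$$\mathcal N(v)=\inf\{\sqrt\kappa\,|t|\|e\|+\|f\|+\omega(z)/\sqrt n+\kappa|t'|:\ v=te+f+z+t'\phi\}.$$

Let $\mathcal K$ be the set of unit vectors with $\mathcal N(v)\le c_1(\kappa+\|v_Z\|^2)$. We bound its width using a polar vector, as in Chandrasekaran et al (2012).

For $g\sim N(0,I_n)$, let $w$ be the projection of $g$ onto the box given by $|w_i|\le La_i/\kappa$ on $Z$, $0\le s_iw_i\le L$ on $W$, and $w_i=0$ elsewhere. For large $L$, (S4) and assumption 1 give

$$E\|(g-w)_Z\|^2\lesssim n(\kappa/L+\kappa^2),\qquad E\|(g-w)_{Z^c}\|^2\le n-q-c_0n\kappa/2.$$

The $w_i$ are independent, have second moment at most one, and are centered outside $W$. Hence $E|w^\top e|\lesssim\sqrt{n\kappa}\|e\|$ and $E|w^\top\phi|\lesssim\kappa\sqrt n$. Also $w^\top z\le L\omega(z)$ for all $z$.

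Put $\Lambda=(n-q-c_0n\kappa/2)^{1/2}+4$. By Markov's inequality and Gaussian concentration, with probability at least $1/2$ we have

$$\|(g-w)_{Z^c}\|\le\Lambda,\qquad\|(g-w)_Z\|^2\lesssim n(\kappa/L+\kappa^2),\qquad w^\top v\le C_L\sqrt n\,\mathcal N(v)\ \text{ for all }v.$$

On this event, every $v\in\mathcal K$ with $\|v_Z\|=t$ satisfies

$$g^\top v\le\Lambda(1-t^2/2)+C\{n(\kappa/L+\kappa^2)\}^{1/2}t+C_Lc_1\sqrt n(\kappa+t^2).$$

Choose $L$ large, and then $c_1$ and $\kappa_0$ small. Maximizing over $t$ bounds the right side by $\sqrt{n-q}-c\kappa\sqrt n$. The supremum over $\mathcal K$ is 1-Lipschitz in $g$, so its mean exceeds this bound by at most a constant.

We may realize $V_0=V_1\cap\{\phi,\phi'\}^\perp$, with $V_1$ uniformly random of dimension $q+1$. By Gordon's theorem, $V_1$ misses $\mathcal K$ with the stated probability. Then every $v_0\in V_0$ satisfies $\kappa\|v_0\|^2+\|v_{0,Z}\|^2\lesssim\|v_0\|\mathcal N(v_0)$, and hence

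$$\kappa\|v_0\|^2+\|v_{0,Z}\|^2\lesssim\mathcal N(v_0)^2/\kappa.$$

If $v=v_0+t'\phi=e+f+z$, the right side is at most $C(\Xi+\kappa t'^2)$. Taking the $\ell_1$ norm of $t'\phi=e+f+z-v_0$ over the indices in assumption 2 gives

$$t'^2\lesssim\Xi+\|v_{0,Z}\|^2\lesssim\Xi+\kappa t'^2.$$

For small $\kappa_0$ this yields $t'^2\lesssim\Xi$, which proves the lemma. □

For $\beta\in\mathbb R^p$ and a matched pair $(r,u)$ with $z$ as in (S2), let $\Delta$ denote a difference from the solution, such as $\Delta u=u-\hat u$. Then

$$\Delta r^\top\Delta u=D+D',\qquad D=\gamma\|\Delta u\|^2+\sum_iz_i\Delta u_i,\qquad D'=\sum_{i\in N}|\hat z_i||\Delta u_i|. \tag{S5}$$

Every term is nonnegative. Indeed, $z_i\Delta u_i\ge a_i|z_i|$ on $S$, and $z_i\Delta u_i=2(-s_iz_i)_+$ on $N$.

**Lemma S4** *Let $e$ be independent of the data. With high probability, the following hold for all $\beta$ and all matched $(r,u)$, where $f=y+e-X\beta-r$.*

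*(a) We have*

$$\kappa\|X\Delta\beta\|^2+\|X_S\Delta\beta\|^2\lesssim\|e\|^2+\frac{\|f\|^2+\gamma D}{\kappa}+\frac{D^2}{n\kappa^3}+n\kappa^3.$$

*If $\kappa=\gamma$, the last term can be dropped.*

*(b) Suppose $\kappa\ge C_2\gamma$, for a large constant $C_2$. There is a set $W\subseteq S$ with $|W|\le n\kappa$ and $a_i\le2\kappa$ on $W$ for which the following holds. With $\omega$ defined by $Z=N$ and $W$, every $v=f'+z'\in\ker X^\top$ satisfies*

$$\kappa\|v\|\lesssim\|f'\|+\omega(z')/\sqrt n.$$

*Moreover, $\omega(\Delta u)\le D'/\kappa+2n\kappa^2$.*

*Proof.* Condition on $e$ and on $\mathcal C$, on the event of Lemma S2. By Lemma S1 we may work under $P_0$. Then $\operatorname{col}(X)$ has the form in Lemma S3 with $\phi=\hat\theta/\|\hat\theta\|$ and $\phi'=\hat u/\|\hat u\|$. So does $\ker X^\top$, with these vectors exchanged.

For (a), take $Z=S$, and let $W$ consist of $\lceil cn\kappa\rceil$ indices of $N$ from Lemma S2(c). Lemma S2 verifies both assumptions. Use the decomposition

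$$X\Delta\beta=e-(f+\gamma\Delta u)-\Delta z.$$

By (S5), $\|\gamma\Delta u\|^2\le\gamma D$ and $\omega(-\Delta z)\le D/\kappa+2\kappa|W|$. If $\kappa=\gamma$, Lemma S2(d) permits $W=\emptyset$.

For (b), take $Z=N$, take $W\subseteq S$ from Lemma S2(c), and apply Lemma S3 with $e=0$. Assumption 1 follows from Lemma S2(d) and $\kappa\ge C_2\gamma$. The last claim uses $s_i\Delta u_i\le a_i$ on $W$. □

### Proof of Lemma 1

*Proof.* Take $e=0$, and write $\rho=\operatorname{res}$ and $d=\operatorname{dist}$. Since $\Delta r=-X\Delta\beta-f$,

$$D+D'=-\Delta\beta^\top X^\top u-f^\top\Delta u\le n\rho d. \tag{S6}$$

By (S1), the projection of $\Delta u$ onto $\operatorname{col}(X)$ has norm at most $C\sqrt n\rho$.

Suppose $\kappa\ge C_2\gamma$. Apply Lemma S4(a), and apply Lemma S4(b) to the projection of $\Delta u$ onto $\ker X^\top$. Together they give

$$\kappa d^2\lesssim\rho^2/\kappa+\rho d+\rho^2d^2/\kappa^3+\kappa^3.$$

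If $\rho\le c\kappa^2$ with $c$ small, this implies $d\lesssim\kappa$. A union bound over dyadic $\kappa\ge\max(\varepsilon,C_2\gamma)$ makes the implication uniform in $\kappa$.

For $\varepsilon\le\kappa<C_2\gamma$, use Lemma S4(a) once, at scale $\gamma$. With $\gamma\|\Delta u\|^2\le D$, it gives

$$\gamma d^2\lesssim\rho^2/\gamma+\rho d+\rho^2d^2/\gamma^3.$$

If $\rho\le c\kappa(\kappa+\gamma)$ with $c$ small, the last term is absorbed and $d\lesssim\rho/\gamma\lesssim\kappa$. □

### Results for proof of Theorem 1

Assume $n\kappa^3\ge1$ and put $\sigma=\kappa^{3/2}$. Write

$$y=y^0+\sigma g,\qquad y^0\sim N\{\mu,(1-\sigma^2)I_n\},\qquad g\sim N(0,I_n),$$

with $X$, $y^0$ and $g$ independent. Until the end of the proof of Theorem 1, hats and the symbols $S,B,a_i,\mathcal C,P_0$ refer to the *reference problem* with response $y^0$. The algorithm is run with response $y$.

**Lemma S5** *Let $b$ be the output of an algorithm with $T$ products, where $1\le T\le1/\kappa$. With high probability there are $w\in\mathbb R^B$ and $h\in\mathbb R^p$ such that*

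*(a) $w^\top g_B\ge c\sqrt n$ and $\|w\|\lesssim\sqrt T$;*

*(b) $h^\top(b-\hat\beta)=0$, $\|h\|\lesssim\sqrt{n/T}$ and $\|X_B^\top w-h\|\lesssim\kappa\sqrt{nT}$;*

*(c) $w=w'+w''$, where $|w_i'|\lesssim(a_i/\kappa)\sqrt{T/n}$ and $\|w''\|\lesssim\sqrt{\kappa T}$.*

*Proof.* Work under $P_0$ on the event of Lemma S2, as Lemma S1 allows. Put $m=p-1$, and let $\mathcal H_1=\hat u_B^\perp\subset\mathbb R^B$ and $\mathcal H_2=\hat\beta^\perp\subset\mathbb R^p$. The block $G_0=\Pi_{\hat u_B}X_B\Pi_{\hat\beta}/\sqrt m$ maps $\mathcal H_2$ to $\mathcal H_1$. In orthonormal bases it has independent $N(0,1/m)$ entries, and it is independent of the rest of $X$.

Reveal the rest of $X$, together with $g$ and the algorithm's randomness. Each product can then be simulated by one product with

$$\mathbf A=\begin{pmatrix}0&G_0\\G_0^\top&0\end{pmatrix}\quad\text{on }\mathcal H_1\oplus\mathcal H_2.$$

*Step 1: representing the queries.* We build an orthonormal list $q_1,\ldots,q_L$ of queries to $\mathbf A$, alternating between the two summands. To *add* a vector means to append its normalized component orthogonal to the list, if this is nonzero. Dummy queries maintain the alternation and make $L$ deterministic.

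Let $P_t$ project onto $\operatorname{span}(q_1,\ldots,q_t)$. By Gaussian conditioning, as in Bolthausen (2014),

$$(\mathrm{Id}-P_{t-1})\mathbf Aq_t=(\mathrm{Id}-P_{t-1})g_t.$$

Here $g_t$ is independent of the past and is Gaussian with covariance $\mathrm{Id}/m$ on the summand opposite to $q_t$. Its component $P_{t-1}g_t$ is supplied by fresh auxiliary noise. Define

$$U=\sum_{t\le L}(\mathrm{Id}-P_{t-1})g_tq_t^\top=\Gamma-\Gamma',\qquad\Gamma=\sum_{t\le L}g_tq_t^\top.$$

The symmetry of $\mathbf A$ gives $P_{t-1}\mathbf Aq_t=U^\top q_t$. Therefore

$$\mathbf Aq_t=(U+U^\top)q_t,\qquad U^\top q_t\in\operatorname{span}(q_1,\ldots,q_{t-1}). \tag{S7}$$

This is a finite-dimensional form of the representation of a semicircular operator as a shift plus its adjoint (Voiculescu, 1991).

We will have $L\lesssim T\le n\kappa^2$. In the basis $(q_t)$, the nonzero entries of $\Gamma'$ are independent $N(0,1/m)$ variables. The Gaussian singular value bounds give, with high probability,

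$$\|\Gamma'\|\lesssim\kappa,\qquad\|U^\top U-P_L\|\lesssim\kappa. \tag{S8}$$

*Step 2: a chain orthogonal to the output.* Take $q_1=v_0=\Pi_{\hat u_B}g_B/\|\Pi_{\hat u_B}g_B\|$. Next add the algorithm's projected queries, and then $\Pi_{\hat\beta}b$. This uses at most $K=2T+4$ entries.

Then add $v_{j+1}=Uv_j$ successively, for $0\le j<4K$. Each of these vectors is determined by answers already received. We may take $L=10K$.

By (S7), $(U^\top)^K\Pi_{\hat\beta}b=0$. So $v_j=U^jv_0$ is orthogonal to $\Pi_{\hat\beta}b$ for all $j\ge K$.

Also $U^\top v_0=0$. Write $\sum_jt_jv_j=t_0v_0+U\sum_{j\ge1}t_jv_{j-1}$, where the two terms are orthogonal. Iterating and using (S8) gives

$$\Big\|\sum_{j\le4K}t_jv_j\Big\|^2\le(1+C\kappa)^{4K}\sum_jt_j^2\lesssim\sum_jt_j^2. \tag{S9}$$

Put $\pi_j=\min(1,2-j/K)$, and define

$$v=\sum_{j=1}^{2K}(-1)^j\pi_jv_{2j-1},\qquad w=v_0+Uv,\qquad h=\sqrt m\,(Uw+v).$$

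Then $w\in\mathcal H_1$ and $w^\top v_0=1$. By (S9), $\|v\|+\|w\|\lesssim\sqrt T$. Since $\|\Pi_{\hat u_B}g_B\|\asymp\sqrt n$ with high probability, (a) follows.

The sum defining $h$ telescopes:

$$h=\frac{\sqrt m}{K}\sum_{j=K}^{2K-1}(-1)^jv_{2j+1}\in\mathcal H_2.$$

Thus $h$ is orthogonal to both $b$ and $\hat\beta$, and $\|h\|\lesssim\sqrt{n/T}$. By (S7) and (S8),

$$\|\sqrt m\,G_0^\top w-h\|=\sqrt m\,\|U^\top Uv-v\|\lesssim\kappa\sqrt{nT}. \tag{S10}$$

*Step 3: the coordinates of $w$.* Complete each $g_t\in\mathcal H_1$ by an independent Gaussian component along $\hat u_B$. Let $Y$ have these vectors and $g_B/\sqrt m$ as columns. It has at most $L+1$ columns and independent $N(0,1/m)$ entries. With high probability,

$$\|Y\|\lesssim1,\qquad\|Y^\top\hat u_B\|\lesssim\kappa\|\hat u_B\|,\qquad\|Y^\top\hat\theta_B\|\lesssim\kappa\sqrt n.$$

We have $w=\Pi_{\hat u_B}Yt-\Gamma'v$ for a vector $t$ with $\|t\|\lesssim\sqrt T$. Hence $\|w-Yt\|\lesssim\kappa\sqrt T$ and $|\hat\theta_B^\top w|\lesssim\kappa\sqrt{nT}$. Now (b) follows from (S10), from $\|\hat\beta\|\asymp1$, and from

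$$X_B^\top w=\sqrt m\,G_0^\top w+\hat\beta\,\hat\theta_B^\top w/\|\hat\beta\|^2.$$

For a fixed unit vector $t'$, consider the distance from $\sqrt m\,Yt'$ to the box $\prod_{i\in B}[-a_i/\kappa,a_i/\kappa]$. By (S4) and Gaussian concentration, it is at most $C\sqrt{n\kappa}$ with probability at least $1-e^{-C'n\kappa}$, where $C'$ can be made large.

A $\sqrt\kappa$-net of the unit sphere has log cardinality $O\{T\log(1/\kappa)\}=O(n\kappa)$. Since $\|Y\|\lesssim1$, the bound therefore holds for all unit $t'$ simultaneously. Taking $t'=t/\|t\|$ proves (c). □

### Proof of Theorem 1

*Proof.* Let $\kappa=\gamma+C_3\varepsilon$, with $C_3$ chosen below. We may assume $n\kappa^3\ge1$. Let $(\beta,r,u)$ solve the actual problem, so that $\beta$ is the algorithm's target.

Since $\Delta r=\sigma g-X\Delta\beta$ and $X^\top\Delta u=0$, (S5) gives

$$D\le\sigma g^\top u-\sigma g^\top\hat u.$$

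The vector $g$ is independent of $\hat u$. With $\xi=y-\mu$, the Gaussian vector $g-\sigma\xi$ is independent of $(X,y)$, and hence of $u$. Both $u$ and $\hat u$ have norm at most $2\sqrt n$. Therefore, with probability at least $1-Ce^{-cn\sigma^2}$,

$$D\lesssim n\sigma^2=n\kappa^3.$$

Apply Lemma S4(a) to the reference problem with $e=\sigma g$ and $f=0$. It gives $\|\Delta\beta\|\lesssim\kappa$ and $\|X_B\Delta\beta\|^2\lesssim n\kappa^3$. Since $\hat z_B=0$,

$$\sigma g_B=X_B\Delta\beta+\gamma\Delta u_B+z_B. \tag{S11}$$

From (S5), (S11) and $\gamma\le\kappa$,

$$\|\gamma\Delta u\|\lesssim\sqrt n\,\kappa^2,\qquad\|z_B\|\lesssim\sqrt{n\kappa^3},\qquad\sum_{i\in B}a_i|z_i|\lesssim n\kappa^3.$$

Take $w$ and $h$ from Lemma S5. Its three parts show that each of

$$|w^\top\gamma\Delta u_B|,\qquad|(X_B^\top w-h)^\top\Delta\beta|,\qquad|w^\top z_B|$$

is at most $C\kappa^2\sqrt{nT}$. Moreover $h^\top\Delta\beta=h^\top(\beta-b)$. Taking the inner product of (S11) with $w$ gives

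$$c\kappa^{3/2}\sqrt n\le C\sqrt{n/T}\,\|b-\beta\|+C\kappa^2\sqrt{nT}.$$

Take $T=\lfloor c_2/\kappa\rfloor$, with $c_2$ small enough that the last term is at most half the left side. For small $\varepsilon_0$ we have $T\ge c_2/(2\kappa)\ge1$. Then $\|b-\beta\|\ge c_3\kappa$, where $c_3$ does not depend on $C_3$. Choosing $C_3>\max(1,1/c_3)$ proves the theorem. □

### Proof of Theorem 2

*Proof.* Let $h^*$ be the convex conjugate of $r\mapsto\sum_ih_\gamma^\tau(r_i)$. Define the monotone operator and the matrix

$$\mathcal F(\beta,u)=\big(-X^\top u,\ \partial h^*(u)-y+X\beta\big),\qquad Q=\begin{pmatrix}8nI_p&X^\top\\X&I_n\end{pmatrix}.$$

By (S1), $\|(\beta,u)\|_Q\asymp\sqrt n\|\beta\|+\|u\|$.

The update for $u^+$ says that $r^+=u-u^++y-X(2\beta^+-\beta)$ is matched with $u^+$. It follows that

$$Q\{\zeta-\Psi(\zeta)\}\in\mathcal F\{\Psi(\zeta)\}.$$

So $\Psi$ is a resolvent, as observed by He and Yuan (2012). It is nonexpansive in the $Q$-norm and fixes $\hat\zeta=(\hat\beta,\hat u)$. The inclusion also shows that $(\beta^+,r^+,u^+)$ has $\operatorname{res}\lesssim\|\zeta-\Psi(\zeta)\|_Q/\sqrt n$.

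For any nonexpansive map with a fixed point $\hat\zeta$, the iterates in step 2(a) satisfy (Lieder, 2021)

$$\|\zeta_K-\Psi(\zeta_K)\|_Q\le2\|\zeta_0-\hat\zeta\|_Q/(K+1).$$

Initially $\operatorname{dist}\lesssim1$. If round $j$ starts with $\operatorname{dist}\lesssim\kappa_j$, it ends with $\operatorname{res}\lesssim\kappa_j(\kappa_j+\gamma)/A$. For large $A$, Lemma 1 then gives $\operatorname{dist}\le C\kappa_j$, with $C$ independent of $j$ and $A$. Here Lemma 1 is used with $\varepsilon/(2A)$ in place of $\varepsilon$.

By induction, the output has the required accuracy. The number of products is $2\sum_j(K_j+1)$, which satisfies the stated bound. □

### Proof of Corollary 1

*Proof.* The residuals of $\hat\beta_{\gamma,\lambda}$ are matched with a vector $u$ such that $\|X^\top u\|\le2n\lambda\sqrt p$. Thus $\operatorname{res}\le2\eta^2$, and Lemma 1 gives $\|\hat\beta_{\gamma,\lambda}-\hat\beta_\gamma\|\lesssim\eta$. Apply Theorem 1 with accuracy $C\eta$. □

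### Proof of Theorem 3

*Proof.* Here $\gamma=0$.

(a) Match $r=y-Xb$ with any $u$. Since $X^\top\hat u=0$, we have $D=2n\{H_0^\tau(b)-H_0^\tau(\hat\beta)\}$. If this is at most $2n\delta$, then Lemma S4(a) with $\kappa=\delta^{1/3}$ gives $\|b-\hat\beta\|\lesssim\delta^{1/3}$. Theorem 1 excludes this with the stated probability.

(b) Run the algorithm of Section 3 to a round with $\kappa=\kappa_j\asymp c\delta^{1/3}$. With $O(1/\kappa)$ products it yields $(\beta^\circ,r^\circ,u^\circ)$ with $\operatorname{res}\lesssim\kappa^2$ and $\operatorname{dist}\lesssim\kappa$. By (S6), this point has $D'\lesssim n\kappa^3$.

Define $\ell(r)=\sum_i\{h_0^\tau(r_i)-u_i^\circ r_i\}$. For a large constant $A'$, define the convex set

$$\mathcal D=\{(\beta,r):\ \|\beta-\beta^\circ\|\le A'\kappa,\ \|r-r^\circ\|\le A'\kappa\sqrt n,\ \ell(r)\le A'n\kappa^3\}.$$

We claim that every $f$ with $\|f\|\le c\kappa^2\sqrt n$ equals $y-X\beta-r$ for some $(\beta,r)\in\mathcal D$.

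Take $W$ from Lemma S4(b). Let $\mathcal Z$ consist of the vectors $z$ with $\|z\|\le\kappa\sqrt n$, $|z_i|\le a_i$ on $N$, $0\le s_iz_i\le\kappa$ on $W$, and $z_i=0$ elsewhere. Its support function at $v$ is

$$\inf_{v=f'+z'}\{\kappa\sqrt n\|f'\|+\kappa\omega(z')\}.$$

By Lemma S4(b), this is at least $c\kappa^2\sqrt n\|v\|$ on $\ker X^\top$. So the projection of $\mathcal Z$ onto $\ker X^\top$ contains the ball of radius $c\kappa^2\sqrt n$ in that subspace.

We can therefore write $-f=z+Xd$, with $z\in\mathcal Z$ and $\|d\|\lesssim\kappa$. Set $\beta=\hat\beta+d$ and $r=\hat r+z$. No residual in $N$ changes sign, so

$$\ell(r)=\sum_{i\in W}a_i|z_i|+D'+(u^\circ-\hat u)^\top f+d^\top X^\top u^\circ\lesssim n\kappa^3.$$

This proves the claim.

The claim yields an error bound, by an argument of Robinson (1976). In the norm $(n\|\beta\|^2+\|r\|^2)^{1/2}$, the diameter of $\mathcal D$ is $O(\kappa\sqrt n)$. Given a point of $\mathcal D$ with discrepancy $f=y-X\beta-r\ne0$, choose another with discrepancy $-c\kappa^2\sqrt n\,f/\|f\|$. The segment between them contains a point with zero discrepancy, within $C\|f\|/\kappa$ of the first.

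Now apply accelerated projected gradient to $\|y-X\beta-r\|^2/2$ over $\mathcal D$. Each step uses two products, and projecting onto $\mathcal D$ uses none. After $K$ steps the objective is at most $C/K^2$ times the squared starting distance to a minimizer (Beck and Teboulle, 2009, Theorem 4.4). So $O(1/\kappa)$ steps halve $\|f\|$.

Start at $(\beta^\circ,r^\circ)\in\mathcal D$ and restart $O\{\log(1/\kappa)\}$ times. This gives $(b,r)\in\mathcal D$ with $\|f\|\le\kappa^3\sqrt n$. Then

$$2nH_0^\tau(b)\le\ell(r)+u^{\circ\top}\hat r-(b-\hat\beta)^\top X^\top u^\circ+4\sqrt n\|f\|\le2nH_0^\tau(\hat\beta)+Cn\kappa^3,$$

and (b) follows from the choice of $\kappa$. □
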